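# ON THE CHEAPEST LYAPUNOV CERTIFICATE FOR A FIXED BOX VERIFIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified training aims to make neural Lyapunov functions cheaper to verify by branch-and-bound. We determine how low this cost can go, and how to approach the minimum, for a fixed discrete-time closed loop and a prescribed set of initial states. The verifier has a certificate-independent splitting rule and inclusion-monotone enclosures of the dynamics. Suppose first that it compares the range of $V$ on a box with its range on the enclosed image, as interval bounds do, and let $N^\star$ be the smallest proof size over *all* continuous certificates. We prove a min–max theorem: up to a factor $O(\log N^\star\log\log N^\star)$, with a constant independent of the dimension and the dynamics, $N^\star$ equals the number of initial boxes plus the largest fractional packing of pseudo-orbits that loop or escape. We give a training algorithm that returns a ReLU certificate whose proof is within the same factor of $N^\star$. It uses $O(N^{\star2}\log N^\star)$ enclosure calls, and polynomial time for polytope enclosures. Both results extend to contracted verifiers with affine bounds and cyclic bisection, at a further factor that depends on the contraction and the decay rate and is exponential in the dimension. For worst-case enclosures, the number of calls is optimal up to a logarithm, and a constant-factor guarantee is NP-hard under the Unique Games Conjecture.

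## 1 INTRODUCTION

A learned Lyapunov function becomes a stability proof once a verifier has checked it, usually by branch-and-bound (BaB) over boxes of states (Chang et al., 2019; Yang et al., 2024). Anonymous (2027) explains the size of this proof for a given certificate. One part is paid where the certified level set approaches the violation set, and the other is the integral of $\rho^{-n}$, with $\rho$ the radius that the bounder can certify. That paper identifies the second part as the one that training should reduce, and finds that the training methods it studies do not reduce it consistently.

This leaves two questions. The first is how much of the cost belongs to the system. When training fails to lower it, the cause may be the optimizer, the architecture, or dynamics that admit no cheap proof, and a formula for one certificate cannot distinguish these. The second is whether a nearly cheapest certificate can be found. Proof size is a discontinuous, nonconvex function of $V$, and the minimum ranges over all continuous functions.

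Both answers come from one directed graph. Its vertices are the boxes of *every* depth that the verifier could form, and each box points to the boxes that its enclosed image meets. A walk from the initial states that loops or escapes is a failure that the verifier cannot rule out at that resolution, so every proof must split one of its boxes. Conversely, splitting a box on each such walk is enough for some certificate to be accepted. The optimization over functions thus becomes a vertex deletion problem, which has an approximate dual and can be solved approximately after exploring a small part of the graph.

We make four contributions. They assume a fixed closed loop, a certificate-independent splitting rule and monotone enclosures. They concern verifiers that compare ranges unless we say otherwise.

- **A min–max theorem for the least cost** (Sections 4.1 and 4.2). The least number of splits over all certificates is exactly a transversal number (Theorem 2). It lies between $\nu$ and $O(\nu\log\nu\log\log\nu)$, where $\nu$ is a packing number of pseudo-orbits that involves no certificate (Theorem 3).
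- **Consequences for affine bounds and for the radius** (Sections 4.3 and 4.4). With contraction $\kappa<1$, decay factor $\lambda$ and cyclic bisection, affine bounds lower the least cost by at most $(4/((1-\kappa)(1-\lambda)))^n$. For uncontracted Lipschitz-type enclosures on cubes, the least cost is, up to constants exponential in $n$, the infimum of $\int\rho^{-n}$ over the disturbance radii that the system tolerates.
- **Certified training with a guarantee** (Section 5). A deterministic algorithm returns a ReLU network with a proof of size $O(N^\star\log N^\star\log\log N^\star)$ from $O(N^{\star2}\log N^\star)$ enclosure calls. A variant chooses which sampled states to certify within a budget.
- **Worst-case lower bounds** (Section 6). Finding a near-cheapest proof can take $\Omega(N^{\star2})$ calls, and approximating $N^\star$ is at least as hard as approximating directed feedback vertex set.

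## 2 Related work

**Training for cheaper verification.** Shi et al. (2026) train on the bounds of an adaptively split partition. Kong et al. (2026) train stochastic certificates through interval bounds, and Kranzlmüller et al. (2026) train barrier certificates through set propagation. We know of no guarantee for such methods that compares the resulting proof with that of the best certificate. Our output network uses the idea of bumps on which interval arithmetic is tight, due to Baader et al. (2020).

**Lyapunov functions from transition graphs.** Conley (1978) showed that recurrent pseudo-orbits are what prevents strict decrease, and Kellett & Teel (2004) relate Lyapunov functions to robustness under state-dependent disturbances. Building a transition graph on a grid, refining it, and reading off a Lyapunov function from a topological order are classical (Dellnitz & Hohmann, 1997; Kalies et al., 2005; Osipenko, 2007). So is refinement along spurious counterexamples (Clarke et al., 2000). These results concern existence and convergence. Our subject is the smallest refinement.

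**Packing and covering.** Seymour (1995) bounded the gap between directed feedback vertex sets and fractional cycle packings, and Even et al. (1998) made the bound algorithmic. We use their theorem as a black box. The weight doubling in our algorithm follows hitting-set and online covering methods (Brönnimann & Goodrich, 1995; Alon et al., 2009).

**Verification cost.** The closest work is Anonymous (2027), whose bounds take the certificate as given. Gläser & Pfetsch (2024) study the hardness of finding small BaB trees for a given integer program. Here the function being verified is optimized together with the tree.

## 3 Setting

The closed loop is $x_{t+1}=F(x_t)$ on $\mathbb R^n$. As in Anonymous (2027), $B$ is a compact box, $B_0$ is a core box around the origin, and $K=\overline{B\setminus B_0}$. We write $K$ as a union of $r$ *root* boxes and fix a compact *target* $X\subseteq K$ and a decay factor $\lambda\in(0,1)$. A *certificate* is a continuous $V:\mathbb R^n\to[0,\infty)$ with $V(0)=0$ and $V>0$ on $K$, together with a level $c$ such that $V\le c$ on $X$.

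**Verifiers.** A splitting rule cuts each box in two. Applied repeatedly to the roots, it generates an infinite binary forest, whose nodes we call *cells*. For a cell $Q$ the verifier checks the concentric box $\hat Q$ that is larger by the factor $1/\kappa$, where $\kappa\in(0,1]$. It is *contracted* if $\kappa<1$. The checked box of a child lies in that of its parent.

The dynamics enter through an *enclosure*: a compact set $R(Q)\subseteq\hat Q\times\mathbb R^n$ that contains $(x,F(x))$ for all $x\in\hat Q$. Its projection on the second factor is $E(Q)$, and one *call* computes $E(Q)$ for one cell. A cell is accepted if $\min_{\hat Q}V>c$, or if $E(Q)\subseteq\operatorname{int}B$ and the decrease test passes. We consider two tests:

$$\text{range:}\qquad \max_{E(Q)}V<\lambda\min_{\hat Q}V; \tag{1}$$

$$\text{affine:}\qquad \text{some affine }\ell\text{ has }\ \ell\le V\text{ on }\hat Q\ \text{ and }\ V(x')<\lambda\ell(x)\text{ for all }(x,x')\in R(Q). \tag{2}$$

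Acceptance by interval bound propagation (Gowal et al., 2018), or by separate Lipschitz bounds on the two terms, implies (1). Acceptance by CROWN (Zhang et al., 2018) implies (2), with $R(Q)$ its relaxation of $F$.

A *tree* is obtained from the roots by finitely many splits. A *proof* is a certificate with a tree whose leaves are all accepted. Its size is the number of leaves, which is $r$ plus the number of splits. Let $N^\star$ and $N^\star_{\rm aff}$ be the least size of a proof under (1) and (2), or $\infty$ if there is none. Proofs use (1) unless we say otherwise.

**Assumptions.** All results use (A1) and (A2). Only Sections 4.3 and 4.4 require (A3).

(A1) *Fixed verifier.* The roots, the splitting rule and the enclosures do not depend on the certificate, and no checked box contains the origin.

(A2) *Monotonicity.* If $Q'$ is a child of $Q$, then $R(Q')\subseteq R(Q)$.

(A3) *Cyclic bisection.* Cells are halved along the coordinates in cyclic order.

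Intersecting each enclosure with those of its ancestors enforces (A2). This makes acceptance easier, so lower bounds on proof size remain valid for the original verifier. Throughout, $C$ denotes an absolute constant and

$$\varphi(t)=t\,\ln(t+16)\,\ln\ln(t+16).$$

## 4 Where the least cost comes from

We first remove the certificate from the problem and then pass to the dual (proofs in Appendices A to C).

### 4.1 Splitting a box deletes a vertex

Write $Q\to Q'$ if $E(Q)$ meets $\hat Q'$. The two cells may have any depths and may coincide.

**Definition 1 (Obstruction).** A *walk from $X$* is a sequence $Q_0\to\dots\to Q_t$ such that $\hat Q_0$ meets $X$. It is an *obstruction* if it *escapes*, meaning $E(Q_t)\not\subseteq\operatorname{int}B$, or if it *loops*, meaning $Q_t\to Q_i$ for some $i\le t$. A *transversal* is a set of cells that meets every obstruction.

Along a walk from $X$ through accepted leaves, the minimum of $V$ strictly decreases. The walk therefore stays below the level and can neither loop nor escape. By (A2), a cell has no arcs that its parent lacks, so the same holds for cells below the leaves. Hence the split cells of any proof form a transversal. The converse also holds.

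**Theorem 2 (Proofs are transversals).** *Under (A1) and (A2), $N^\star=r+\tau$, where $\tau$ is the least size of a transversal.*

*Moreover, if no obstruction consists of leaves of a given tree, then that tree is a proof for a ReLU network with two hidden layers and $2n+1$ neurons per leaf. Interval propagation through this network accepts every leaf when the sets $E(Q)$ are boxes. The triangle relaxation with optimized intermediate bounds (Salman et al., 2019) does so when they are convex.*

A cold run with these bounds, started from the roots with no stored partition, stops at or above the leaves of the tree. The theorem also shows that $N^\star$ does not depend on $\lambda$.

### 4.2 The least cost is a packing number

A *packing* gives nonnegative masses to finitely many obstructions so that, for each cell, the obstructions containing it have total mass at most one. Let $\nu$ be the supremum of the total mass of a packing.

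**Theorem 3 (Min–max theorem).** *Under (A1) and (A2),*

$$r+\nu\;\le\;N^\star\;\le\;r+C\varphi(\nu).$$

*In particular, some certificate has a proof if and only if $\nu<\infty$.*

The left inequality is a way to prove limits on training. If a random obstruction contains each cell with probability at most $p$, every certificate needs $1/p$ splits, whatever its architecture. The right inequality says that this method is complete up to the logarithms: if no such distribution exists, a cheap certificate does.

For the upper bound, linear programming duality assigns lengths to cells so that each obstruction has length at least one. We cut the graph at a suitable distance from $X$, which blocks all escapes and costs at most $2\nu$ splits. Inside the cut every cycle is long, and Seymour's theorem removes them all. These two steps correspond to the frontier and the bulk of Anonymous (2027), and only the second loses a logarithm.

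### 4.3 Affine bounds gain a bounded factor

Under (2), the function $\ell$ is positive on the whole checked box. Contraction then limits its relative variation on the cell, and a bounded number of further splits makes it nearly constant.

**Proposition 4 (Affine verifiers).** *Under (A1) to (A3) with $\kappa<1$,*

$$N^\star_{\rm aff}\le N^\star\le\Gamma N^\star_{\rm aff},\qquad \Gamma=\Big(\frac{4}{(1-\kappa)(1-\lambda)}\Big)^n.$$

*Hence $(r+\nu)/\Gamma\le N^\star_{\rm aff}\le r+C\varphi(\nu)$.*

The factor $\Gamma$ is independent of the dynamics, the enclosures and the target, but it must depend on $\lambda$. Take $B=[-2,2]$, $B_0=[-1,1]$, $X=\{3/2\}$, $\kappa=1/2$ and $F(x)=\lambda^2x$ with exact enclosures. Then $V=|x|$ at level $3/2$ has an affine proof with 16 equal leaves. A range proof needs a different leaf for each point of the orbit of $3/2$ in $K$, and there are $\Omega(1/(1-\lambda))$ of these as $\lambda\to1$.

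### 4.4 The best radius is a disturbance margin

For first-order enclosures the least cost has a description without cells. Let $d(Q)$ be the longest side of $Q$, and measure distances in $\ell_\infty$. Suppose the roots are cubes of side $d_0$ with disjoint interiors.

For $\rho:K\to(0,d_0]$, consider the sequences with $x_0\in X$ and $\|x_{t+1}-F(x_t)\|\le\rho(x_t)$, continued as long as $x_t\in K$. Call $\rho$ *tolerated* if it is 1-Lipschitz and every such sequence lies in $\operatorname{int}B$ from time 1 on and leaves $K$ in finite time. Put

$$\mathcal M=\inf_{\rho\text{ tolerated}}\int_K\rho(x)^{-n}\,dx.$$

**Corollary 5 (Least cost as an integral).** *Assume (A1) to (A3), $\kappa=1$ and roots as above. Suppose there are $0<a\le A$ such that, for every cell $Q$ and $x\in Q$, the set $E(Q)$ contains the ball of radius $a\,d(Q)$ around $F(x)$ and lies in the ball of radius $A\,d(Q)$ around $F(x)$. Then*

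$$\tfrac12\big(\min(a,1)/5\big)^n\,\mathcal M\;\le\;N^\star\;\le\;\big(4(A+1)\big)^n\,\mathcal M.$$

The integral has the form found by Anonymous (2027) for one certificate. After minimization over certificates, the radius in it is a robustness margin of the system.

## 5 Training to near the least cost

The graph is infinite, and a good proof may be very deep, so we cannot build the graph down to its depth. What makes the search feasible is that long walks can be truncated.

The *horizon* of a proof is the largest number of terms in a walk from $X$ through its leaves. It is at most the size of the proof. By (1) it is also at most $1+\ln(c/v)/\ln(1/\lambda)$, where $v$ is the least value of $V$ on the checked boxes of the leaves. If a proof has horizon at most $h$, every walk from $X$ with $h+1$ terms contains a cell that this proof splits.

Algorithm 1 keeps weights $y$ on a finite set $H$ of explored cells. The weight of an obstruction is the sum of $y$ over its distinct cells. An obstruction is *simple* if no cell occurs in it twice.

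> **Algorithm 1: Training on obstructions**
>
> **Input:** budget $k\ge r$ and horizon $1\le h\le k$.
>
> Set $H$ to the roots and $y$ to zero. Repeat $\lceil6k\ln(2h+4)\rceil$ times:
>
> 1. If every obstruction in $H$ has weight at least 1, round $y$ to a set $S$ by Lemma 11. Starting from the roots, split a cell exactly when it lies in $S$. Return this tree and its network from Theorem 2.
> 2. Otherwise take a simple obstruction in $H$ of weight below 1. Let $W$ be its first $h+1$ cells, or all its cells if it is shorter.
> 3. For each $Q\in W$, set $y_Q\leftarrow2y_Q+1/(h+1)$ and add the children of $Q$ to $H$. New cells have weight zero.
> 4. Multiply all weights by $1-1/(2k)$.
>
> If the loop ends, report that no proof has size at most $k$ and horizon at most $h$.

Step 3 raises the weight of at least one cell that a given good proof splits. Step 4 keeps the total weight proportional to the budget. The returned tree need not split the cells that were explored along the way.

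**Theorem 6 (Near-optimal certified training).** *Assume (A1) and (A2). Algorithm 1 makes $O(hk\log(2h))$ calls. It either returns a proof of size at most $C\varphi(k)$ or reports correctly that no certificate has a proof of size at most $k$ and horizon at most $h$.*

*If $N^\star<\infty$, running it with $h=k=r,2r,4r,\dots$ returns a proof of size at most $C\varphi(N^\star)$ after $O(N^{\star2}\log(2N^\star))$ calls. For rational data, with each $E(Q)$ a polytope and $X$ a finite union of polytopes, the time is polynomial in $N^\star$, $n$ and the description lengths.*

Under the assumptions of Proposition 4, the same output is an affine proof of size at most $C\varphi(\Gamma N^\star_{\rm aff})$.

The algorithm can also choose the region to certify.

**Theorem 7 (Coverage within a budget).** *Assume (A1), (A2) and rational polytope data. Let states $x_1,\dots,x_s\in K$ and integers $k\ge r$ and $1\le b\le s$ be given. Suppose some proof of size at most $k$ has a target containing all but $b$ of these states. Then one can find, in time polynomial in $k$, $s$, $n$ and the description lengths, a proof of size at most $C\varphi(k)$ whose target contains all but at most $16b$ of them.*

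## 6 How much can be improved

The instances in this section are planar, have $\kappa=1$, and satisfy (A1) to (A3). Their enclosures are adversarially chosen polygons (proofs in Appendix E).

### 6.1 Finding a proof can cost the square of checking it

The construction is a two-level AND–OR search problem. An escaping walk passes through $h$ stages, and resolving one of them breaks it. All stages but one hide a point that no splitting resolves.

**Theorem 8 (Calls).** *Let $2\le h\le k$ be powers of two. There is a distribution over instances, each with a proof of size at most $6k+12$ and horizon at most $h$, such that the following holds. Any randomized algorithm that makes at most $hk/64$ calls and returns a tree with at most $hk/64$ leaves returns a proof with probability below $1/3$.*

The call bounds of Theorem 6 are therefore optimal up to their logarithm.

### 6.2 The logarithms come from feedback vertex sets

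Let $f(G)$ be the least number of vertices meeting every directed cycle of a digraph $G$, and let $f^*(G)$ be its fractional relaxation.

**Theorem 9 (Hardness).** *From a digraph $G$ with a directed cycle one can construct, in polynomial time, an integer $M$ and an instance with polynomial-time enclosures such that*

$$Mf(G)\le N^\star\le9Mf(G),\qquad r+\nu\le9Mf^*(G).$$

*Every proof of size $N$ yields a feedback vertex set of size at most $N/M$.*

An asymptotically better ratio in Theorem 6 would thus improve on the ratio of Even et al. (1998). A constant ratio is NP-hard under the Unique Games Conjecture, because this holds for directed feedback vertex set (Guruswami et al., 2011; Svensson, 2013). The examples of Alon and Seymour, in which $f/f^*$ is of order $\log f^*$ (see Seymour, 1995), show that Theorem 3 cannot hold with a constant factor.

## 7 Discussion

For the verifiers studied here, the least cost of certification is determined, up to the stated factors, by the pseudo-orbits of the closed loop. This gives a reference value for certified training. A packing comparable to the measured cost shows that little can be gained without changing the controller, the target or the verifier. If every packing is much smaller, a cheaper certificate exists, and Algorithm 1 constructs one.

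**Limitations.** The controller is fixed, and splitting rules that depend on $V$, such as sensitivity splitting, are not covered. The factor $\Gamma$ is very large when $\lambda$ is close to one, so the affine guarantee is weak for finely discretized flows. It also requires contraction, which the released verifier studied by Anonymous (2027) does not use. Cost counts boxes. The output network grows with the proof and its coefficients can span an exponential range, so we do not claim that a small network in floating point attains the bound. We report no experiments.

## A Proofs and transversals

**Lemma 10 (Descent).** *Let $V$ be continuous with $V\le c$ on $X$, and put $v(Q)=\min_{\hat Q}V$. Suppose each leaf $Q$ of a tree satisfies either $v(Q)>c$, or both $E(Q)\subseteq\operatorname{int}B$ and $\max_{E(Q)}V<v(Q)$. Then:*

*(i) no walk from $X$ through leaves escapes or repeats a leaf;*

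*(ii) every obstruction contains a split cell;*

*(iii) if walks from $X$ through leaves have at most $h$ terms, every walk from $X$ with $h+1$ terms contains a split cell.*

*Proof.* Let $P_0\to\dots\to P_t$ be a walk from $X$ through leaves. Then $v(P_0)\le c$. Whenever $v(P_i)\le c$, the second alternative holds for $P_i$. Thus $E(P_i)\subseteq\operatorname{int}B$, and for $i<t$,

$$v(P_{i+1})\le\max_{E(P_i)}V<v(P_i).$$

Induction gives (i). In particular, no obstruction consists of leaves.

A cell that is not split is a leaf or a descendant of a leaf. In a walk from $X$ with no split cell, replace each cell by that leaf. Checked boxes and enclosures only grow, so the result is a walk from $X$ through leaves with the same number of terms. It escapes or loops if the original does. This gives (ii) and (iii). ∎

**Proof of Theorem 2.** Every proof satisfies the hypothesis of Lemma 10, so $N^\star\ge r+\tau$. Given a finite transversal $S$, start from the roots and split a cell exactly when it lies in $S$. The tree has at most $r+|S|$ leaves. None lies in $S$, so no obstruction consists of leaves. It remains to construct the network for a tree with this property.

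Call a leaf *reached* if it lies on a walk from $X$ through leaves. Each reached leaf has $E(Q)\subseteq\operatorname{int}B$, and the reached leaves induce an acyclic graph. Number them $Q_1,\dots,Q_m$ so that arcs increase the index. Put $a_{Q_i}=(\lambda/2)^i$, and put $a_Q=2$ for all other leaves. For $\hat Q=\prod_j[l_j,u_j]$, the $\ell_1$ distance to $\hat Q$ is

$$D_Q(x)=\sum_j\big[(l_j-x_j)_++(x_j-u_j)_+\big].$$

By compactness there is $g>0$ with the following property: if one of the sets $\{0\},X,E(Q_1),\dots,E(Q_m)$ misses the checked box of a leaf $Q$, then $D_Q\ge2g$ on that set. Define

$$V(x)=\sum_{Q\text{ leaf}}a_Q\big(1-D_Q(x)/g\big)_+,\qquad c=1.$$

Then $V(0)=0$ by (A1), and $V\ge a_Q>0$ on $\hat Q$. Only reached leaves contribute on $X$, so $V\le\sum_{i\ge1}(\lambda/2)^i<1$ there. Hence $(V,c)$ is a certificate.

A leaf that is not reached has $V\ge2>c$ on its checked box. On $E(Q_i)$ only the successors of $Q_i$ contribute, so

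$$\max_{E(Q_i)}V\le\sum_{j>i}(\lambda/2)^j<\lambda(\lambda/2)^i\le\lambda\min_{\hat Q_i}V.$$

Thus every leaf is accepted.

These tests use three facts: each bump lies in $[0,1]$, the bump of $Q$ equals 1 on $\hat Q$, and it vanishes on any $E(Q_i)$ that misses $\hat Q$. Both bounders obtain the first fact from nonnegativity of the ReLU outputs. They obtain the second because all first-layer inputs of $D_Q$ are nonpositive on $\hat Q$. For the third, the interval lower bound of $D_Q$ on a box is its exact minimum. In the triangle relaxation each first-layer output is at least its true value, so the relaxed $D_Q$ is also at least $2g$. ∎

## B The min–max theorem

We use the following published result.

**Feedback theorem** (Seymour, 1995; Even et al., 1998). *Suppose nonnegative vertex weights of total $t$ give every directed cycle of a finite digraph weight at least 1. Then a set of at most $C\varphi(t)$ vertices meeting every directed cycle can be found in polynomial time.*

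Self-loops may be allowed, since their vertices have weight at least 1 and can be removed first.

**Lemma 11 (Rounding).** *Let $H$ be a finite set of cells with weights $y\ge0$ of total $Y$. One can find in polynomial time a simple obstruction of least weight in $H$, if $H$ contains an obstruction. If every obstruction in $H$ has weight at least 1, one can find in polynomial time at most $C\varphi(Y)$ cells, all of positive weight, that meet every obstruction in $H$.*

*Proof.* Let $\sigma(Q)$ be the least total weight of the cells preceding $Q$ on a walk in $H$ from $X$ to $Q$, or $\infty$ if there is no such walk. Let $\gamma(Q)$ be the least weight of a cycle in $H$ through $Q$. Both are shortest-path values.

Stopping an obstruction just before its first repeated cell gives a simple obstruction of no larger weight. A simple obstruction that escapes at $Q$ weighs at least $\sigma(Q)+y_Q$, and one that loops back to $Q$ weighs at least $\sigma(Q)+\gamma(Q)$. Conversely, the minimizing paths and cycles give obstructions of at most these weights. Minimizing over $Q$ proves the first claim.

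For $t\in(0,1/2)$ put

$$S_t=\{Q:\sigma(Q)\le t<\sigma(Q)+y_Q\}.$$

For uniform $t$, a cell lies in $S_t$ with probability at most $2y_Q$. So among these polynomially many sets there is one with $|S_t|\le2Y$. Fix it. Its cells have positive weight.

Let $Z=\{Q:\sigma(Q)+y_Q\le t\}$. A walk from $X$ that avoids $S_t$ stays in $Z$. Indeed, its first cell has $\sigma=0$, a cell outside $S_t$ with $\sigma\le t$ lies in $Z$, and every successor of a cell in $Z$ has $\sigma\le t$.

Each cell of $Z$ ends a walk from $X$ of weight at most $t$, so no walk escapes at a cell of $Z$. Each closed walk in $Z$ has distinct cells of total weight at least $1-t>1/2$, because prefixing such a walk from $X$ makes it an obstruction.

Form a digraph on the cells of $Z$ with positive weight. Draw an arc when a walk in $Z$ with at least one step joins its ends and all intermediate cells have weight zero. Each cycle of this digraph consists of the positive-weight cells of a closed walk in $Z$, so it has weight at least 1 under $2y$. The feedback theorem gives a set $S'$ of at most $C\varphi(2Y)$ cells meeting all these cycles.

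Every closed walk in $Z$ contains a cell of positive weight. It therefore induces a closed walk in the new digraph and meets $S'$. An obstruction that avoids $S_t$ lies in $Z$ and must loop, so $S_t\cup S'$ has the required properties. ∎

**Proof of Theorem 3.** Every obstruction contains a cell of a given transversal, and each cell carries mass at most one. Hence $\nu\le\tau$, which is the lower bound.

Suppose $\nu<\infty$, and let $H_j$ be the cells of depth at most $j$. The obstructions in $H_j$ use finitely many different sets of cells. By linear programming duality, there are weights of total at most $\nu$ that give each of them weight at least 1. Lemma 11 gives a set $S_j$ of at most $C\varphi(\nu)$ cells meeting them all.

There are countably many cells, so along a subsequence the indicators of $S_j$ converge pointwise to the indicator of a set $S$. It satisfies $|S|\le C\varphi(\nu)$. Any obstruction is finite and meets $S_j$ for all large $j$, so it meets $S$. Theorem 2 completes the proof. ∎

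## C Affine bounds and the radius

**Proof of Proposition 4.** Test (1) implies (2) with $\ell$ constant, so $N^\star_{\rm aff}\le N^\star$.

Take an affine proof. Put $\eta=(1-\lambda)/2$ and let $j$ be the least integer with $2^{-j}\le(1-\kappa)\eta$. Split each leaf through $nj$ more levels. By (A3) this halves each side $j$ times, and it multiplies the size by $2^{nj}\le\Gamma$. We check the hypothesis of Lemma 10 for a new leaf $Q'$ below an old leaf $Q$.

If $\min_{\hat Q}V>c$, the same holds for $Q'$. Otherwise $E(Q')\subseteq E(Q)\subseteq\operatorname{int}B$, and $Q$ has an affine function $\ell$ as in (2). Choose coordinates in which $\hat Q=[-1,1]^n$, and write $\ell(x)=\ell_0+p\cdot x$. On $\hat Q$ we have $\lambda\ell(x)>V(F(x))\ge0$, so $\|p\|_1<\ell_0$.

The centre $z$ of $Q'$ lies in $[-\kappa,\kappa]^n$, which gives $\ell(z)\ge(1-\kappa)\ell_0$. The box $\hat Q'$ has half side $2^{-j}$, so on it

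$$|\ell-\ell(z)|\le2^{-j}\ell_0\le\eta\,\ell(z).$$

For $x'\in E(Q')$ there is $x\in\hat Q'$ with $(x,x')\in R(Q')\subseteq R(Q)$. Therefore

$$V(x')<\lambda(1+\eta)\ell(z)\le(1-\eta)\ell(z)\le\min_{\hat Q'}V.$$

By Lemma 10 the split cells of the refined tree form a transversal, and Theorem 2 gives $N^\star\le\Gamma N^\star_{\rm aff}$. ∎

**Proof of Corollary 5.** *Upper bound.* Let $\rho$ be tolerated, and split until $A\,d(Q)\le\min_Q\rho$. This terminates because $\rho$ has a positive minimum.

Along a walk from $X$ through leaves, choose $x_0\in X\cap Q_0$ and $x_{i+1}\in E(Q_i)\cap Q_{i+1}$. Every point of $E(Q_i)$ is within $\rho(x_i)$ of $F(x_i)$. An escaping walk would give a disturbed sequence that leaves $\operatorname{int}B$, and a looping walk would give one that stays in $K$ forever. So by Theorem 2 the tree is a proof for some certificate.

If a leaf $Q$ has a parent $P$, then on $Q$,

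$$\rho\le\min_P\rho+d(P)\le(A+1)\,d(P)\le2(A+1)\,d(Q).$$

The last bound also holds on a root, since $\rho\le d_0$. As $\operatorname{vol}Q\ge(d(Q)/2)^n$, each leaf contributes at least $(4(A+1))^{-n}$ to $\int\rho^{-n}$.

*Lower bound.* Take a proof of size $N$ and put

$$s(x)=\min_{Q\text{ leaf}}\big[d(Q)+\operatorname{dist}(x,Q)\big],\qquad\rho=\min(a,1)\,s.$$

On $K$ the function $s$ is 1-Lipschitz, positive and at most $d_0$. If $x_t$ lies in a leaf $Q$, then $\rho(x_t)\le a\,d(Q)$, so $x_{t+1}\in E(Q)$. Disturbed sequences therefore follow walks through leaves, and $\rho$ is tolerated by Lemma 10(i).

Given $x$, take a minimizing leaf, and let $P$ be the highest cell on its path to the root with $d(P)\le s(x)$. Either $P$ is a root or its parent has longest side above $s(x)$. In both cases $s(x)\le2d(P)$. Thus

$$s(x)^{-n}\le\sum_{P\text{ in the tree}}d(P)^{-n}\,\mathbf 1\{\operatorname{dist}(x,P)\le2d(P)\}.$$

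Each term integrates to at most $5^n$, and there are at most $2N$ terms. ∎

## D Analysis of the training algorithm

**Proof of Theorem 6.** Put $\delta=1/(h+1)$ and $\beta=1-1/(2k)$.

*Output.* Step 3 adds $\sum_{Q\in W}(y_Q+\delta)<2$ to the total weight. Since $\beta(4k+2)<4k$, the total is at most $4k$ at the start of every round. So Lemma 11 returns at most $C\varphi(4k)$ cells.

These cells have positive weight, so their children lie in $H$. All leaves of the returned tree therefore lie in $H\setminus S$, and no obstruction consists of them. By Theorem 2 the output is a proof, of size at most $r+C\varphi(4k)=O(\varphi(k))$.

*Correctness of the report.* Suppose some proof has size at most $k$ and horizon at most $h$. Let $I$ be its set of split cells, so that $|I|\le k-1$, and define

$$\Phi=\sum_{Q\in I}\ln(1+y_Q/\delta),$$

with weight zero outside $H$. Initially $\Phi=0$. A weight is raised only while it is below 1, so it always stays below $2+\delta$. Hence $\Phi\le(k-1)\ln(2h+4)$.

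By Lemma 10(ii) and (iii), the set $W$ meets $I$. Step 3 doubles $1+y_Q/\delta$ for each $Q\in W$, so it raises $\Phi$ by at least $\ln2$. Step 4 lowers $\Phi$ by at most

$$|I|\ln(1/\beta)\le\frac{k-1}{2k-1}<\frac12.$$

Each completed round gains more than $\ln2-1/2>1/6$. Completing all rounds would give $\Phi>k\ln(2h+4)$, a contradiction. So the algorithm returns a proof.

*Cost.* Each round adds at most $2(h+1)$ cells to $H$, and each cell needs one call. This gives $O(hk\log(2h))$ calls. The horizon of a proof is at most its size by Lemma 10(i), so the doubling stops at some $k<2N^\star$, and the call bounds sum geometrically.

For rational polytopes, linear programs compute the arcs, the escapes and the gap $g$. The weights and the coefficients $(\lambda/2)^i$ have polynomially many bits. Lemma 11 covers the remaining steps. ∎

**Proof of Theorem 7.** Give weights, initially zero, to the states as well as to the cells. Put $m=\max(k,b)$ and $\delta=1/(k+2)$. Let $\alpha_e=k/m$ if $e$ is a cell and $\alpha_e=b/m$ if $e$ is a state.

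In each round, use Lemma 11 to look for a state $x_i$ and a simple obstruction in $H$ for the target $\{x_i\}$ with combined weight below 1. Stop if there is none. Otherwise let $W$ consist of $x_i$ and the first $k+1$ cells of the obstruction, or all its cells if it is shorter. For $e\in W$ set

$$y_e\leftarrow y_e+\alpha_e(y_e+\delta).$$

Add the children of the cells of $W$ to $H$, and multiply all weights by $1-1/(4m)$.

Since $\sum_{e\in W}(y_e+\delta)<2$, an update adds at most $2k/m$ to the cells and $2b/m$ to the states. By induction, their totals after each round are at most $8k$ and $8b$.

Let $I$ consist of the split cells of the assumed proof and the states that its target omits. By Lemma 10, every $W$ meets $I$. Also $\sum_{e\in I}1/\alpha_e\le2m$. Consider

$$\Phi=\sum_{e\in I}\alpha_e^{-1}\ln(1+y_e/\delta).$$

A weight is raised only while below 1, so $\Phi\le2m\ln(2k+6)$. The update raises $\Phi$ by at least $\ln2$, because $\ln(1+\alpha)\ge\alpha\ln2$ on $[0,1]$. The scaling lowers it by at most $2m/(4m-1)\le2/3<\ln2$. So the process stops after $O(m\log(2k))$ rounds.

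Let $X$ be the states of final weight below $1/2$. It omits at most $16b$ states. Every obstruction in $H$ for this target has weight at least 1 under $2y$. Lemma 11 and Theorem 2 now give the proof as before. ∎

## E The lower bounds

**A common construction.** Let $B=[-2,2]^2$, $B_0=[-1,1]^2$, $\kappa=1$ and $F\equiv0$. The roots are the $r=12$ unit squares of $K$, bisected cyclically with the first coordinate first. For powers of two $m,M\ge2$, mark the points

$$\Big(\frac{j-1/3}{mM},\,1\Big),\qquad j=1,\dots,mM,$$

on the bottom edge of the root $[0,1]\times[1,2]$. Group them into $m$ *clusters* of $M$ consecutive points. Some marked points are declared *stuck*. Each cluster has a *destination*, which is empty, or the segment spanned by some consecutive clusters, or the point $(0,3)\notin B$.

A cluster is *active* in a cell if the cell contains two of its points or one of its stuck points. Let $E(Q)$ be the convex hull of the origin and the destinations of the clusters active in $Q$, and let $R(Q)=Q\times E(Q)$. These enclosures are sound and monotone. A tree *resolves* a cluster if no leaf contains two of its points. We use three facts.

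(a) If one cluster is active in $Q$ and its destination is a segment, then $E(Q)$ lies in $\operatorname{int}B$ and meets $K$ exactly in that segment. The rest of the triangle lies in $\operatorname{int}B_0$.

(b) Three splits turn a square on the marked edge into two such squares of half the side and two cells off the edge. So $3(m-1)$ *base splits* put each cluster in its own square, and $3(M-1)$ further splits resolve one cluster. The latter split every cell of that square that contains two marked points.

(c) A cell with at least two marked points contains at least two points of each cluster that it meets. Hence a tree with $N$ leaves resolves at most $N/M$ clusters.

**Proof of Theorem 8.** Take $m=h$ and $M=k$. Let $X$ be the segment of cluster 1. For $i<h$ the destination of cluster $i$ is the segment of cluster $i+1$, and the destination of cluster $h$ is $(0,3)$. Choose one stuck point in each cluster, uniformly and independently. Then choose $i^*$ uniformly and independently, and make the chosen point of cluster $i^*$ ordinary again.

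Make the base splits and resolve cluster $i^*$. By (a), a walk from $X$ through leaves visits the clusters in order and cannot continue past $i^*$. By (b) and Theorem 2, this gives a proof of size at most $6k+12$ and horizon at most $h$.

Every proof must resolve $i^*$. Otherwise each cluster is active in some leaf, and these leaves form an escaping walk from $X$.

Fix the algorithm's random bits. Run it, with the same limits on calls and output, on the instance in which all $h$ points remain stuck. This run is independent of $i^*$. By (c), the answer to a call depends on the stuck points only if the cell contains exactly one marked point. We then say that the call *probes* this point, and the answer depends only on whether it is stuck.

Fix a cluster and the stuck points of all other clusters. Until its stuck point is found, the order in which its points are probed is fixed. So the stuck point is found within the first $k/8$ probes of that cluster with probability at most $1/8$. At most $h/8$ clusters receive more than $k/8$ probes. By (c), the output resolves at most $h/64$ clusters. The probability that the run finds the stuck point of $i^*$ or resolves $i^*$ is therefore at most

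$$\tfrac18+\tfrac18+\tfrac1{64}<\tfrac13.$$

In every other case the run on the true instance is identical, and its output is not a proof. ∎

**Proof of Theorem 9.** Use one cluster for each vertex of $G$, followed by one for each arc, with the arcs out of each vertex placed consecutively. Add clusters with empty destination until their number $m\ge4$ is a power of two, and put $M=m$.

The destination of a vertex is the segment spanned by its outgoing arcs, or is empty if it has none. The destination of an arc is the segment of its head. Each arc cluster has one stuck point, and no other point is stuck. Let $X$ be the segment spanned by the vertex clusters. No walk escapes.

Suppose a tree resolves no vertex of some cycle of $G$. Each vertex and arc of the cycle is then active in some leaf, and these leaves form a looping walk from $X$. So the vertices resolved by a proof of size $N$ form a feedback vertex set. By (c) it has size at most $N/M$, which also gives $N^\star\ge Mf(G)$.

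Next consider a closed walk that contains no cell split by the base splits. Each of its cells has a successor, so it lies in the square of one cluster, and that cluster is active in it. By (a), the walk follows a closed walk of $G$, alternating between vertices and arcs. Each of its cells at a vertex contains two marked points.

Make the base splits and resolve a minimum feedback vertex set. By the preceding paragraph, no closed walk consists of leaves. Theorem 2 and (b) give

$$N^\star\le12+3m+3Mf(G)\le9Mf(G).$$

Finally, let $(z_u)$ be an optimal fractional feedback vertex set. Give weight 1 to the cells split by the base splits, and weight $z_u$ to each of the $3(M-1)$ cells split in resolving $u$. An obstruction either contains a cell of the first kind or contains a cell of the second kind for every vertex of some cycle of $G$. So every obstruction has weight at least 1, and the mass of any packing is at most the total weight. Since $f^*(G)\ge1$,

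$$r+\nu\le12+3m+3Mf^*(G)\le9Mf^*(G).\qquad∎$$
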